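# A Necessary and Sufficient Condition for the Strong Law of Large Numbers for Widely Dependent Sequences and Its Application to Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix arbitrary marginal laws, nondecreasing dominating coefficients $g(n)$, and norming constants $b_n\uparrow\infty$. We determine exactly when $S_n/b_n\to0$ almost surely for every widely orthant dependent sequence with these marginals and coefficients. For identically distributed variables with mean zero, Kolmogorov's first moment condition remains sufficient if and only if $g$ is bounded. The exact condition is $E|\varepsilon|\log\log|\varepsilon|<\infty$ when $\log g(n)\asymp(\log n)^\beta$, $\beta>0$, and $E|\varepsilon|\log|\varepsilon|<\infty$ when $\log g(n)\asymp n^\alpha$, $0<\alpha<1$. We also find the exact form of the Marcinkiewicz–Zygmund law for $1<p<2$. As an application, we characterize strong $L^1$ consistency of a class of fixed design regression estimators, including nearest neighbor estimators, when the errors form one identically distributed sequence.

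## 1. Introduction

Let $\{\varepsilon_n,n\ge1\}$ be random variables with partial sums $S_n$. Wide dependence allows the orthant probabilities of the first $n$ variables to exceed their values under independence by a factor $g(n)$. This paper determines for which marginal laws and which factors the strong law of large numbers survives.

### 1.1. Brief Review

Wide dependence was introduced by Wang et al. [1]. For mean zero variables bounded by $b$, Shen [2] proved that

$$P(|S_n|\ge x)\le 2g(n)\exp\Big\{-\frac{x^2}{2\sum_{i\le n}E\varepsilon_i^2+2bx/3}\Big\}.\tag{1}$$

Combined with truncation, (1) is used in [2] to study strong consistency of weighted regression estimators under bounded second moments and $\log g(n)=o(\log^{3/2}n)$. Coefficients with $\log g(n)=O(n^c)$ are considered there as well.

For bounded $g$, Chen et al. [3] proved Kolmogorov's strong law under a first moment. For unbounded $g$, strong laws and complete convergence theorems have been obtained by Wang and Cheng [4], Wang et al. [5], Chen et al. [6], Chen and Sung [7, 8], Yi et al. [9], and Zhu et al. [10]. The closest to our problem is [7], which treats the laws of Spitzer and Kolmogorov. For almost sure convergence these papers give sufficient conditions, and we know of no earlier necessary and sufficient condition with unbounded $g$. For independent summands with arbitrary laws, the corresponding problem is classical; see Nagaev [11].

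Theorem 5 below solves the problem for arbitrary marginals, nondecreasing $g$, and $b_n\uparrow\infty$. The strong law holds for all sequences with these data exactly when it holds for the independent sequence and a series test, computed from the marginals and $g$, is satisfied. For a common nondegenerate law with mean zero and $b_n=n$, the result specializes as follows.

| Coefficients | Exact condition for $S_n/n\to0$ a.s. throughout the class |
|---|---|
| $g$ bounded (known from [3]) | $E\lvert\varepsilon\rvert<\infty$ |
| $\log g(n)\asymp(\log n)^\beta$, $\beta>0$ | $E\lvert\varepsilon\rvert\operatorname{Log}\operatorname{Log}\lvert\varepsilon\rvert<\infty$ |
| $\log g(n)\asymp n^\alpha$, $0<\alpha<1$ | $E\lvert\varepsilon\rvert\operatorname{Log}\lvert\varepsilon\rvert<\infty$ |
| $\log g(n)\ne o(n)$ | never |

Here $\operatorname{Log}x=\log\max(x,e)$. The second row includes $g(n)=n^\tau$ for every $\tau>0$.

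The sufficiency proof keeps the plan of [2], an exponential inequality followed by truncation, but chooses an optimal truncation level for each variable. For necessity we construct a counterexample with exactly the prescribed marginals whenever the test fails.

### 1.2. Concepts of Wide Dependence

**Definition 1.** Let $F=(F_n)$ be a sequence of laws on $\mathbb R$, and let $g:\mathbb N\to[1,\infty)$ be nondecreasing. The class $\mathcal W(F,g)$ of *widely orthant dependent* sequences consists of all $\{\varepsilon_n\}$ with $\varepsilon_n\sim F_n$ such that, for all $n$ and all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{i\le n}\{\varepsilon_i>x_i\}\Big)\le g(n)\prod_{i\le n}P(\varepsilon_i>x_i),\qquad P\Big(\bigcap_{i\le n}\{\varepsilon_i\le x_i\}\Big)\le g(n)\prod_{i\le n}P(\varepsilon_i\le x_i).\tag{2}$$

The subclass $\mathcal D(F,g)$ consists of those sequences for which the law of $(\varepsilon_1,\dots,\varepsilon_n)$ has density at most $g(n)$ with respect to $F_1\otimes\dots\otimes F_n$, for every $n$.

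Monotonicity of $g$ is no restriction, since (2) for $n$ variables implies (2) for fewer variables with the same factor.

Call a family $\{f_i(\varepsilon_i)\}$ *monotone* if the $f_i$ are all nondecreasing or all nonincreasing. The next fact is due to Wang et al. [1]; see also [2, Proposition 2].

**Proposition 2.** *If $\{\varepsilon_n\}\in\mathcal W(F,g)$, every monotone family satisfies (2). If the family is also nonnegative, then*

$$E\prod_{i\le n}f_i(\varepsilon_i)\le g(n)\prod_{i\le n}Ef_i(\varepsilon_i).\tag{3}$$

Section 2 proves a maximal inequality, and Section 3 proves the criterion. Section 4 evaluates it for identically distributed variables. Section 5 treats regression.

The letter $C$ stands for positive constants that may change from line to line, and $a_n\asymp a_n'$ means that the ratio is eventually bounded above and away from zero. We put $L(n)=1+\log g(n)$ and

$$\phi(y)=(1+y)\log(1+y)-y,\qquad y\ge-1.$$

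This function is convex and satisfies

$$\tfrac13\min(y^2,|y|)\le\phi(y)\le y^2,\qquad \phi(|y|)\le\phi(y),\qquad \phi(ay)\le a\phi(y)\quad(0\le a\le1).\tag{4}$$

## 2. A Maximal Bernstein-Type Inequality

We need a version of (1) that controls all partial sums at once. Its proof uses chaining with a truncation that varies along the chain, an idea from bracketing arguments such as Ossiander's [12].

**Theorem 3.** *Let $\{\varepsilon_n\}\in\mathcal W(F,g)$, and let $\zeta_1,\dots,\zeta_n$ be a monotone family of bounded mean zero variables. Put $\Psi=\sum_{i\le n}\log Ee^{\zeta_i}$. There is an absolute constant $K$ such that, for $x>0$,*

$$P\Big(\max_{j\le n}\sum_{i\le j}\zeta_i>K(\Psi+x)\Big)\le Kg(n)e^{-x}.\tag{5}$$

*Proof.* We may assume $x\ge2$.

*Step 1.* Let $\{\eta_i\}$ be a monotone family with values in $[0,1]$, and put $V=\sum_{i\le n}E\eta_i^2$. We claim that

$$P\Big(\max_{j\le n}\Big|\sum_{i\le j}(\eta_i-E\eta_i)\Big|>C(V+x)\Big)\le Cg(n)e^{-x}.\tag{6}$$

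Discard the terms that vanish almost surely. For $r\ge0$, partition $\{0,\dots,n\}$ into at most $4^r+1$ intervals, the cells of level $r$, according to the value of $\lfloor4^rV^{-1}\sum_{i\le j}E\eta_i^2\rfloor$. These partitions are nested. Let $\pi_rj$ be the first element of the cell containing $j$, so that $\pi_rj=j$ for large $r$.

Let $T^r(l,j]$ be the centered sum of $\eta_i\wedge2^{-r}$ over $l<i\le j$, and put $D^r=T^r-T^{r+1}$. Telescoping gives

$$T^0(0,j]=T^0(0,\pi_0j]+\sum_{r\ge0}\big\{T^r(\pi_rj,\pi_{r+1}j]+D^r(\pi_{r+1}j,j]\big\}.\tag{7}$$

Before centering, the summands of $D^r$ are nonnegative and at most $2^{r+1}\eta_i^2$. Hence, if $j'$ is the last element of the cell of level $r+1$ containing $j$,

$$|D^r(\pi_{r+1}j,j]|\le|D^r(\pi_{r+1}j,j']|+2^{-r-1}V.$$

At level $r$ it therefore suffices to control $C4^r$ fixed sums. Each such sum $T$ is the centered sum of a monotone family with values in $[0,2^{-r}]$ and total second moment at most $4^{-r}V$. By (3) and the bound $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\pm2^rT}\le g(n)e^V$. Thus

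$$P\big(|T|>2^{-r}(V+(r+1)x)\big)\le2g(n)e^{-(r+1)x}.$$

A union bound over all these sums and all levels, together with (7), proves (6).

*Step 2.* At most $\Psi$ indices have $\log Ee^{\zeta_i}>1$. By (3), each partial sum over these indices exceeds $2\Psi+x$ with probability at most $g(n)e^{-\Psi-x}$. A union bound disposes of them.

Over the remaining indices, $A:=\sum E(e^{\zeta_i}-1-\zeta_i)\le2\Psi$. The function $e^y-1-y$ dominates each of

$$e^{(y-1)^+}-1,\qquad(-y-1)^+,\qquad\tfrac13(y^2\wedge1).$$

The first bound and (3) show that $\sum(\zeta_i-1)^+\le A+x$ outside an event of probability $g(n)e^{-x}$. Put $\bar\zeta_i=(\zeta_i^+\wedge1)-(\zeta_i^-\wedge1)$. Since $E\zeta_i=0$, the second bound gives $\sum(E\bar\zeta_i)^+\le A$. By the third, (6) applies to each family $\{\zeta_i^\pm\wedge1\}$ with $V\le3A$. Since $\zeta_i\le\bar\zeta_i+(\zeta_i-1)^+$, (5) follows. □

## 3. The Criterion for the Strong Law of Large Numbers

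Let $1\le b_1\le b_2\le\cdots\to\infty$, and let $m_n$ be any median of $F_n$. For $k\ge0$ and $n\in I_k$, put

$$I_k=\{n:2^k\le b_n<2^{k+1}\},\qquad B_k=2^{-k}\sum_{n\in I_k}\varepsilon_n,\qquad \xi_n=(-1)\vee\Big(\frac{\varepsilon_n-m_n}{2^k}\wedge1\Big).\tag{8}$$

Blocks may be empty. A star marks quantities computed from the independent sequence $\{\varepsilon_n^*\}$ with marginals $F_n$.

**Definition 4.** For $0<q\le1$, a *$q$-tilt* of $I_k$ is a family of Borel functions $u_n=u_n(\varepsilon_n)$, $n\in I_k$, with $0\le u_n\le1/q$ and $Eu_n\le1$. Its *gain* is $\sum_{n\in I_k}E(u_n|\xi_n|)$, and its *cost* is $\sum_{n\in I_k}E\phi(u_n)$. Let $\Delta_k(q)$ be the supremum of the gains of the $q$-tilts satisfying

$$\sum_{i\in I_k,\ i\le n}E\phi(u_i)\le\log g(n)\qquad\text{for all }n\in I_k.\tag{9}$$

Finally, put $q_k(\gamma)=\sup\{q\in(0,1]:\Delta_k(q)>\gamma\}$, with $\sup\emptyset=0$.

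These quantities depend only on $F$, $g$ and $(b_n)$. A tilt describes extra mass given to certain values on an event of probability $q$. The bound $1/q$ reflects the prescribed marginals, and (9) limits the relative entropy of the change.

**Theorem 5.** *The following statements are equivalent.*

(a) *$S_n/b_n\to0$ a.s. for every sequence in $\mathcal W(F,g)$.*

(b) *$S_n/b_n\to0$ a.s. for every sequence in $\mathcal D(F,g)$.*

(c) *$S_n^*/b_n\to0$ a.s., and*

$$\sum_{k\ge0}q_k(\gamma)<\infty\qquad\text{for every }\gamma>0.\tag{10}$$

*If $S_n^*/b_n\to0$ a.s. but (10) fails, then some sequence in $\mathcal D(F,g)$ satisfies $\limsup_k|B_k|>0$ a.s.*

When (a) holds, we say that $\mathcal W(F,g)$ *obeys the strong law with norming $b_n$*. Since $\Delta_k$ is nonincreasing, a diagonal argument shows that (10) holds if and only if $\Delta_k(q_k)\to0$ for some summable sequence $q_k\in(0,1]$.

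The next lemma collects the consequences of the strong law for the independent sequence. Let $\Gamma_k(q)$ be the supremum of the gains of $q$-tilts of $I_k$ with cost at most $\log(1/q)$. This function is also nonincreasing.

**Lemma 6.** *Suppose that $S_n^*/b_n\to0$ a.s. Then $\sum_k\sum_{n\in I_k}P(|\varepsilon_n-m_n|>2^k)<\infty$, and there is a summable sequence $p_k\in(0,1/8]$ with the following properties.*

(i) *Let $\gamma>0$. For $k$ in an infinite set, let $q_k\in[p_k,1]$, and let $(u_n)$ be a $q_k$-tilt of $I_k$ with gain at least $\gamma$. Then there are functions $v_n=v_n(\varepsilon_n)$, with $v_n\equiv0$ whenever $u_n\equiv0$, such that*

$$Ev_n=0,\qquad-1\le v_n\le1/q_k,\qquad E\phi(v_n)\le2E\phi(u_n).\tag{11}$$

*For every fixed $\alpha\in(0,1]$, the product laws $\nu_k=\bigotimes_{n\in I_k}(1+\alpha v_n)F_n$ satisfy*

$$\nu_k(|B_k|\ge\alpha\gamma/8)\to1.\tag{12}$$

(ii) *$\Gamma_k(p_k)\to0$.*

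*Proof.* The hypothesis gives $B_k^*\to0$ and $\varepsilon_n^*/b_n\to0$ a.s., and hence $m_n/b_n\to0$. By the second Borel–Cantelli lemma and a diagonal argument, there are $\tau_k\in(0,1)$ with $\tau_k\to0$ such that

$$a_k:=P(|B_k^*|>\tau_k)+\sum_{n\in I_k}P(|\xi_n|>\tau_k)$$

is summable. This proves the first assertion. Choose summable $p_k\in(0,1/8]$ with $a_k/p_k\to0$.

We also have the classical relations

$$\sum_{n\in I_k}E\xi_n^2\to0,\qquad\sum_{n\in I_k}(E\xi_n+2^{-k}m_n)\to0.\tag{13}$$

Indeed, let $\varphi_n$ be the characteristic function of $2^{-k}\varepsilon_n$. Since $B_k^*\to0$, we have $\sum_{I_k}(1-|\varphi_n(t)|^2)\to0$ uniformly on $[0,1]$. Integration over $t$ and the weak symmetrization inequality give the first relation. The second then follows from Chebyshev's inequality and $B_k^*\to0$.

(i) For each $k$, choose a sign $\sigma$ with $\sum E[u_n(\sigma\xi_n)^+]\ge\gamma/2$, and replace $u_n$ by $u_nI(\sigma\xi_n>0)$. Set

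$$v_n=\frac12\Big(u_n-Eu_n\,\frac{I(\sigma\xi_n\le0)}{P(\sigma\xi_n\le0)}\Big).$$

The denominator is at least $1/2$. By (4) and Jensen's inequality, $(Eu_n)^2\le3E\phi(u_n)$, and (11) follows. Moreover, $\sigma v_n\xi_n\ge0$ and $\sum E|v_n\xi_n|\ge\gamma/4$. Multiplying the $v_n$ by a common factor at most $1$, we make this sum equal to $\gamma/4$.

Under $\nu_k$, the sum $\sum_{I_k}\xi_n$ has mean $\sum E\xi_n+\sigma\alpha\gamma/4$. Its variance is at most

$$\sum E\xi_n^2+\sum E|v_n|\xi_n^2\le\sum E\xi_n^2+\tau_k\gamma/4+a_k/p_k\to0.$$

The $\nu_k$-probability that the truncation in (8) changes any term is at most $2a_k/p_k$. Now (13) and Chebyshev's inequality give (12).

(ii) Suppose that $\Gamma_k(p_k)>\gamma$ infinitely often. Apply (i) with $q_k=p_k$ and $\alpha=1/8$. The relative entropy of $\nu_k$ with respect to $\bigotimes_{I_k}F_n$ is

$$\sum E\phi(\alpha v_n)\le\tfrac14\log(1/p_k).$$

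For large $k$, the event $\{|B_k|>\tau_k\}$ has probability at least $1/2$ under $\nu_k$, and at most $p_k$ under $\bigotimes_{I_k}F_n$. By the data processing inequality, the relative entropy is at least $\frac12\log(1/p_k)-\log2$. Since $p_k\to0$, this is a contradiction. □

*Proof of Theorem 5.* Clearly (a) implies (b).

**(c) implies (a).** Choose summable $q_k\ge p_k$ with $\Delta_k(q_k)\to0$. Fix a large $k$, and write $q=q_k\le1/2$ and $\ell_r=2^r\log(1/q)$. Split $I_k$ into the consecutive intervals

$$J_0=\{n\in I_k:\log g(n)\le\ell_0\},\qquad J_r=\{n\in I_k:\ell_{r-1}<\log g(n)\le\ell_r\},\quad r\ge1.$$

Let $\delta_r$ be the supremum of the gains of $q$-tilts supported on $J_r$ with cost at most $\ell_r$. If we concatenate such tilts for $r\ge1$ and divide by $4$, the result satisfies (9). Therefore

$$\delta:=\sum_{r\ge0}\delta_r\le\Gamma_k(p_k)+4\Delta_k(q_k)\to0.\tag{14}$$

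If $\delta_r=0$, the $\xi_n$ vanish a.s. on $J_r$, and we ignore this interval. Otherwise put $\lambda=\ell_r/\delta_r$.

Let $h_n=h_n(\varepsilon_n)$, $n\in J_r$, satisfy $0\le h_n\le1/q$ and $Eh_n=1$. Put $H=\sum Eh_n\log h_n=\sum E\phi(h_n-1)$. By (4), the functions $|h_n-1|/2$ form a $q$-tilt with cost at most $H/2$. Dividing this tilt by $\max(1,H/(2\ell_r))$ shows that

$$\sum_{n\in J_r}E(h_n-1)\xi_n\le2\delta_r\max\Big(1,\frac H{2\ell_r}\Big)\le2\delta_r+\frac H\lambda.\tag{15}$$

We apply (15) to a capped version of the maximizer in the Gibbs variational principle. The ratio $e^{\lambda t}/Ee^{\lambda(\xi_n\wedge t)}$ is continuous in $t$, equals $1$ at $t=-1$, and tends to infinity. Choose $t_n$ at which it equals $1/q$, and set

$$\xi_n'=\xi_n\wedge t_n,\qquad\xi_n''=(\xi_n-t_n)^+,\qquad h_n=e^{\lambda\xi_n'}/Ee^{\lambda\xi_n'}.$$

Then $h_n\le1/q$, with equality wherever $\xi_n''>0$. Consequently,

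$$E(h_n-1)\xi_n-\lambda^{-1}Eh_n\log h_n=\lambda^{-1}\log Ee^{\lambda(\xi_n'-E\xi_n')}+(q^{-1}-1)E\xi_n''.$$

Both terms on the right are nonnegative, so (15) yields

$$\sum_{n\in J_r}\log Ee^{\lambda(\xi_n'-E\xi_n')}\le2\ell_r,\qquad\sum_{n\in J_r}E\xi_n''\le4q\delta_r.\tag{16}$$

Now take any sequence in $\mathcal W(F,g)$. Apply Theorem 3 to $\lambda(\xi_n'-E\xi_n')$, $n\in J_r$, with $x=2\ell_r$. Since $g\le e^{\ell_r}$ on $J_r$, all partial sums of $\xi_n'-E\xi_n'$ over $J_r$ are at most $4K\delta_r$, outside an event of probability $Kq^{2^r}$. By (16) and Markov's inequality, $P(\sum_{I_k}\xi_n''>\delta)\le4q$. Summing over $r$, we obtain

$$P\Big(\max_{j\in I_k}\sum_{n\in I_k,\ n\le j}(\xi_n-E\xi_n)>(4K+1)\delta\Big)\le(2K+4)q_k.\tag{17}$$

The same argument applies to $-\xi_n$.

By Lemma 6, the truncation in (8) almost surely changes only finitely many terms. Thus (14), (17) and the Borel–Cantelli lemma give

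$$\max_{j\in I_k}\Big|2^{-k}\sum_{n\in I_k,\ n\le j}\varepsilon_n-d_j\Big|\to0\quad\text{a.s.},$$

where the constants $d_j$ are the same for every sequence in the class. Applying this to the independent sequence shows that $d_j\to0$. The partial sums within $I_k$ are therefore $o(2^k)$, uniformly and almost surely. Adding over the blocks proves (a).

**(b) implies (c).** The independent sequence belongs to $\mathcal D(F,g)$, and $S_n/b_n\to0$ implies $B_k\to0$. It therefore suffices to prove the last assertion of the theorem.

*Step 1: choice of tilts.* Suppose that $\sum_kq_k(2\gamma)=\infty$. Then $g(n)\to\infty$, because for bounded $g$ we have $\Delta_k(p_k)\le\Gamma_k(p_k)$ for large $k$.

Put $q_k=q_k(2\gamma)/8$, and retain only those $k$ with $q_k\ge p_k$. The retained $q_k$ still have infinite sum, and each retained block has a $q_k$-tilt satisfying (9) with gain above $2\gamma$.

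The part of this tilt on $\{n:g(n)<q_k^{-4}\}$ has cost at most $4\log(1/q_k)$. Its gain is thus at most $4\Gamma_k(p_k)\to0$. Delete this part, and discard finitely many blocks. Lemma 6(i) now supplies functions $v_n$ satisfying (11), (12) and

$$g(n)\ge q_k^{-4}\ \text{ if }v_n\not\equiv0,\qquad\sum_{i\in I_k,\ i\le n}E\phi(v_i)\le2\log g(n)\qquad(n\in I_k).\tag{18}$$

*Step 2: construction of one stage.* Take a finite set $\mathcal K$ of retained $k$, as far out as we wish, with $1/8\le\sum_{\mathcal K}q_k\le1/4$. The stage consists of the indices in these blocks, and we may assume that $g>1$ on it. Let $\Theta$ equal $k\in\mathcal K$ with probability $q_k$, and equal $\infty$ otherwise.

Generate the variables of the stage in increasing order. Given $\Theta$ and the preceding variables, let $\varepsilon_n$, $n\in I_k$, have density $1+\theta_nv_n$ with respect to $F_n$, where $\theta_n$ is defined below. Put

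$$\Lambda_n=\prod_{i\le n}(1+\theta_iv_i(\varepsilon_i)),$$

the product being taken over indices of the stage. Call $n$ *active* if $\Lambda_i\le g(i)^{1/4}$ for all earlier indices $i$ of the stage. Define

$$\theta_n=\begin{cases}\alpha,&n\text{ active},\ \Theta=k,\\-\alpha\kappa_n,&n\text{ active},\ \Theta\ne k,\\0,&n\text{ not active},\end{cases}\qquad\kappa_n=\frac{P(n\text{ active},\ \Theta=k)}{P(n\text{ active},\ \Theta\ne k)}.\tag{19}$$

Here $\alpha\le1/24$ is a small absolute constant. The number $\kappa_n$ is determined by the construction before time $n$. It makes $E\theta_n=0$, so $\varepsilon_n$ has law exactly $F_n$.

*Step 3: the construction is well defined and seldom stops.* We prove by induction on $n$ that $\kappa_n\le2q_k$ and that, for every value of $\Theta$,

$$P\big(\Lambda_i>g(i)^{1/4}\text{ for some }i\le n\mid\Theta\big)\le1/4.\tag{20}$$

If (20) holds before $n$, the denominator in (19) is at least $9/16$. Hence $\kappa_n\le2q_k$, and $1+\theta_nv_n\ge1-2\alpha$ is a probability density.

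To prove (20) at $n$, fix $\Theta$ and consider the version of the process that never stops. In that version each $\theta_i$ is the deterministic number $\alpha$ or $-\alpha\kappa_i$, so the variables are independent. The two versions can be coupled to agree up to and including the first crossing in (20).

In the version that never stops, put $X_i=\log(1+\theta_iv_i(\varepsilon_i))$, and write $E_\Theta$ for expectation. The symbol $E$ still refers to the laws $F_i$. Let $w_k=1$ if $k=\Theta$, and $w_k=q_k$ otherwise. For $i\in I_k$, we claim that

$$E_\Theta X_i=E\phi(\theta_iv_i)\le\alpha w_kE\phi(v_i),\qquad E_\Theta X_i^2\le C\alpha w_k\log(1/q_k)\,E\phi(v_i).\tag{21}$$

For $k=\Theta$, the first bound is convexity. For $k\ne\Theta$, (4) and (11) give

$$\phi(-\alpha\kappa_iv_i)\le4\alpha^2q_k^2v_i^2\le4\alpha^2q_k\min(v_i^2,|v_i|)\le\alpha q_k\phi(v_i).$$

The second bound in (21) follows from $(1+y)\log^2(1+y)\le C\phi(y)\log(e+y^+)$.

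By (18) and (21), $\sum_{i\le j}E_\Theta X_i\le3\alpha\log g(j)\le\frac18\log g(j)$ for $j\le n$. Grouping indices by the dyadic size of $\log g(i)$, we also get from (18) that

$$\sum_{i\in I_k}\frac{E\phi(v_i)}{\log^2g(i)}\le\frac C{\log(1/q_k)}.$$

The Hájek–Rényi inequality [13] states that, for independent $X_i$ and positive nondecreasing $c_i$,

$$P\Big(\Big|\sum_{i\le j}(X_i-EX_i)\Big|\ge c_j\text{ for some }j\Big)\le\sum_i\frac{\operatorname{Var}X_i}{c_i^2}.$$

With $c_i=\frac18\log g(i)$, it bounds the left side of (20) by $C\alpha\sum_kw_k\le2C\alpha$. The constant is absolute, so a small absolute $\alpha$ completes the induction.

*Step 4: conclusion.* By (18), a nontrivial factor of $\Lambda_n$ with index $i\in I_k$ is at most $1/q_k\le g(i)^{1/4}$. The stopping rule therefore gives $\Lambda_n\le g(n)^{1/2}$. Averaging over $\Theta$, we see that the variables of the stage up to $n$ have joint density at most $g(n)^{1/2}$.

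Given $\Theta=k$, the block $I_k$ has law $\nu_k$ in the version that never stops. If the stage is far enough out, (12) and (20) give $P(|B_k|\ge\alpha\gamma/8\mid\Theta=k)\ge1/2$. Thus

$$P\big(|B_k|\ge\alpha\gamma/8\text{ for some }k\in\mathcal K\big)\ge1/16.\tag{22}$$

Construct infinitely many independent stages. If one ends at $N$, begin the next where $g(n)^{1/2}\ge g(N)$. Fill all unused indices with independent variables having the prescribed laws. By induction over the stages, the resulting sequence belongs to $\mathcal D(F,g)$. By (22) and the second Borel–Cantelli lemma, $\limsup_k|B_k|\ge\alpha\gamma/8$ a.s. □

**Corollary 7.** (i) *If $g$ is bounded, $\mathcal W(F,g)$ obeys the strong law with norming $b_n$ if and only if the independent sequence does.*

(ii) *For every $g$ and $A\ge1$, replacing $g$ by $Ag^A$ does not affect whether the class obeys the strong law.*

*Proof.* For bounded $g$, $\Delta_k(p_k)\le\Gamma_k(p_k)$ eventually, which proves (i) and the bounded case of (ii). For unbounded $g$, the replacement eventually multiplies the right side of (9) by at most $2A$. By (4), it multiplies $\Delta_k$ by at most $2A$. □

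## 4. The Strong Law for Identically Distributed Variables

From now on, all marginals equal the law $F$ of a variable $\varepsilon$ with $E\varepsilon=0$. Fix $1\le p<2$. Put $N_k=2^{kp}$, $L_k=L(\lceil N_k\rceil)$, $t_k=2^k/L_k$, and

$$\rho_k(s)=2^{k(p-1)}\int_{st_k}^{2^k}P(|\varepsilon|>y)\,dy\quad(0\le s\le L_k),\qquad\rho_k(s)=0\quad(s>L_k).$$

**Theorem 8.** *Let $F$ be nondegenerate. Then $\mathcal W(F,g)$ obeys the strong law with norming $n^{1/p}$ if and only if $E|\varepsilon|^p<\infty$,*

$$\int_0^1\rho_k(s)\,ds\to0,\tag{23}$$

*and*

$$\sum_k\sup_{s\ge1}\big(\rho_k(s)-e^{-cs}\big)^+<\infty\qquad\text{for every }c>0.\tag{24}$$

*These conditions force $\log g(n)=o(n^{2/p-1})$. For $p=1$, (23) is equivalent to $\log g(n)=o(n)$.*

*Proof.* By the theorems of Kolmogorov and Marcinkiewicz–Zygmund, the independent sequence satisfies the strong law exactly when $E|\varepsilon|^p<\infty$. By Corollary 7, we may put $L(n)$ on the right side of (9). It remains to show that (10) is then equivalent to (23) and (24).

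Write $z_k=\min(2^{-k}|\varepsilon|,1)$ and $y_k=N_kE\min(L_kz_k^2,z_k)$. Then $\rho_k(s)=N_kE(z_k-s/L_k)^+$, and the integral in (23) lies between $y_k/2$ and $y_k$. We also have $N_k/2\le|I_k|\le N_{k+1}\le4N_k$, and $L_k\le L(n)\le L_{k+1}$ on $I_k$.

*Step 1: reduction to one function.* Each of (10) and (23) implies

$$N_kL_k=o(4^k),\quad\text{and hence}\quad L_k=o(N_k).\tag{25}$$

For (10), use the constant tilt $\frac12\min(1,\sqrt{L_k/N_k})$, whose gain must tend to zero. For (23), use $y_k\ge C^{-1}N_k\min(L_k4^{-k},2^{-k})$. Both arguments use nondegeneracy and $N_k\ge2^k$. This proves the stated growth restriction. Conversely, for $p=1$ that restriction implies (23) by dominated convergence.

Assume (25), and define

$$D_k(q)=\sup\{N_kE(uz_k):u=u(\varepsilon),\ 0\le u\le1/q,\ N_kE\phi(u)\le L_k\}.$$

For large $k$, Jensen's inequality gives $Eu\le\sqrt{3L_k/N_k}\le1$ for all these $u$. Centering $\varepsilon$ at a fixed median thus changes the gain by $O(2^{-k}\sqrt{N_kL_k})=o(1)$.

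A tilt of $I_k$ satisfying (9) gives the competitor $N_{k+1}^{-1}\sum u_n$ for $D_{k+1}$. A competitor $u$ for $D_k$ gives the tilt $u_n=u/4$. Hence, uniformly in $q$,

$$\Delta_k(q)\le2D_{k+1}(q)+o(1),\qquad D_k(q)\le8\Delta_k(q)+o(1).$$

In (10) we may therefore replace $q_k(\gamma)$ by $q_k'(\gamma)=\sup\{q\le1:D_k(q)>\gamma\}$. Denote the $k$th term of (24) by $r_k(c)$.

*Step 2: sufficiency.* Let $\tau\ge0$ be least with $N_kE(z_k-\tau)^+\le r_k(c)$. Then

$$N_kE(z_k\wedge\tau-s/L_k)^+=(\rho_k(s)-r_k(c))^+\le e^{-cs},\qquad s\ge1.$$

Put $\lambda=cL_k/2$. Apply Young's inequality $uy\le\phi(u)+e^y-1-y$ with $y=\lambda(z_k\wedge\tau)$, and use

$$e^{\lambda z}-1-\lambda z=\lambda^2\int_0^\infty e^{\lambda t}(z-t)^+dt,\qquad z\ge0.$$

Bounding $u$ by $1/q$ on the excess $(z_k-\tau)^+$, we get

$$D_k(q)\le\frac2c+\frac c2e^{c/2}\int_0^1\rho_k(s)\,ds+e^{-c/2}+\frac{r_k(c)}q.$$

Given $\gamma$, choose $c$ with $2/c+e^{-c/2}<\gamma/2$. By (23), $q_k'(\gamma)\le2r_k(c)/\gamma$ for large $k$. Thus (24) implies (10).

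*Step 3: necessity.* The function $u=\min(1,1/y_k)\min(L_kz_k,1)$ shows that $D_k(1)\ge\min(y_k,1)$. Hence (10) implies $y_k\to0$, which is (23).

Let $k$ be large, and suppose that $s\ge1$ and $\rho_k(s)>e^{-cs}$. Put $q=N_kE[z_kI(z_k>s/L_k)]$, so that $\rho_k(s)\le q\le y_k\le1$. Take $u=I(z_k>s/L_k)/((c+1)q)$. Since $\phi(u)\le u\log(1+u)$,

$$N_kE\phi(u)\le\frac{L_k}{(c+1)s}\log(1+e^{cs})\le L_k.$$

Therefore $D_k(q)\ge1/(c+1)$. It follows that $r_k(c)\le q_k'(1/(c+2))$, which proves (24). □

Our first consequence is that the theorem of Chen et al. [3] extends to no unbounded $g$, however slowly it grows.

**Corollary 9.** *Let $1\le p<2$. The class $\mathcal W(F,g)$ obeys the strong law with norming $n^{1/p}$ for every mean zero law $F$ with a finite $p$th moment if and only if $g$ is bounded.*

*Proof.* Sufficiency follows from Corollary 7. If $g$ is unbounded, choose positive integers $k_r$ with $L_{k_r}\ge(r+2)2^{2^r+1}$ and $k_{r+1}>k_r+2^r$. Let $\varepsilon$ be symmetric, with $P(|\varepsilon|=2^{k_r})=2^{-r-pk_r}$ for $r\ge1$ and the remaining mass at zero. Then $E|\varepsilon|^p=1$.

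For $k=k_r+j$ with $1\le j\le2^r$, take $s=L_k2^{-j-1}\ge r+2$. Then $\rho_k(s)\ge2^{-r-1}$ and $e^{-s}\le2^{-r-2}$. Each $r$ thus contributes at least $1/4$ to the series (24) with $c=1$. □

**Corollary 10.** *Let $b_n=n$.*

(i) *If $\log g(n)\asymp(\log n)^\beta$ with $\beta>0$, then $\mathcal W(F,g)$ obeys the strong law if and only if $E|\varepsilon|\operatorname{Log}\operatorname{Log}|\varepsilon|<\infty$.*

(ii) *If $\log g(n)\asymp n^\alpha$ with $0<\alpha<1$, it does so if and only if $E|\varepsilon|\operatorname{Log}|\varepsilon|<\infty$.*

*Proof.* We may assume that $F$ is nondegenerate. Condition (23) holds in both cases. Condition (24) follows from $\sum\rho_k(1)<\infty$. With $c=2$, it implies $\sum_{k\ge3}\rho_k(\log k)<\infty$. For either choice $s_k=1$ or $s_k=\log k$,

$$\sum_{k\ge3}\rho_k(s_k)=\int_0^\infty P(|\varepsilon|>y)\,\#\{k\ge3:s_k2^k/L_k\le y\le2^k\}\,dy.$$

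For both choices, the counting function has order $\log\log y$ in case (i) and order $\log y$ in case (ii). □

In particular, the moment in (i) suffices under the hypothesis $\log g(n)=o(\log^{3/2}n)$ of [2]. For $p>1$, the exact condition takes a different form.

**Corollary 11.** *Let $1<p<2$, and assume one of the following.*

(i) *$\log g(n)\asymp(\log n)^\beta$ with $\beta>0$. In this case put $\kappa=p-1$ and $U(t)=t^\kappa(\operatorname{Log}t)^{\beta\kappa}$.*

(ii) *$\log g(n)\asymp n^\alpha$ with $0<\alpha<2/p-1$. In this case put $\kappa=(p-1)/(1-p\alpha)$ and $U(t)=t^\kappa$.*

*Let $w_j=U(2^j)E(|\varepsilon|-2^j)^+$. Then $\mathcal W(F,g)$ obeys the strong law with norming $n^{1/p}$ if and only if*

$$\sum_{j\ge1:\ w_j>0}\frac{w_j}{\log^\kappa(e+1/w_j)}<\infty.\tag{26}$$

*In particular, $E|\varepsilon|U(|\varepsilon|)<\infty$ suffices.*

*Proof.* Assume that $F$ is nondegenerate. Write $\chi(w)=w/\log^\kappa(e+1/w)$, with $\chi(0)=0$, and $R(t)=E(|\varepsilon|-t)^+$. For some $\eta>0$,

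$$2^{j(p-1)}R(2^j)\le Cj^{-\eta}w_j\le C(j^{-2}+\chi(w_j)).$$

The left side is summable exactly when $E|\varepsilon|^p<\infty$. Both sides of the claimed equivalence thus imply this moment condition, and we assume it. In (23) and (24) we may then replace $\rho_k(s)$ by

$$\tilde\rho_k(s)=2^{k(p-1)}R(st_k)\asymp U(t_k)R(st_k),$$

because the difference is bounded by a summable sequence. Note that $t_{k+1}\asymp t_k$, and that each dyadic interval contains a bounded number of the $t_k$.

Each of (23) and (26) implies $w_j\to0$. Conversely, $w_j\to0$ implies (23), because $\kappa<1$ and $\int_1^tdy/U(y)\le Ct/U(t)$. It remains to compare (24) with (26) when $w_j\to0$.

If $s\ge1$ and $2^j\le st_k<2^{j+1}$, then $\tilde\rho_k(s)\le Cw_js^{-\kappa}$. This can exceed $e^{-cs}$ only if $2^j/t_k\ge c'\log(e+1/w_j)$, where $c'>0$ depends on $c$. For large $k$, therefore,

$$\sup_{s\ge1}(\tilde\rho_k(s)-e^{-cs})^+\le C\sum_jw_j(2^j/t_k)^{-\kappa}I\big(2^j/t_k\ge c'\log(e+1/w_j)\big).$$

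Summing first over $k$ gives at most $C\sum_j\chi(w_j)$. Thus (26) implies (24).

For the converse, ignore the $j$ with $w_j<j^{-2}$. For each remaining large $j$, choose $k(j)$ such that $s_j=2^j/t_{k(j)}$ lies between $\log(1/w_j)$ and $C\log(1/w_j)$. Since $s_j=O(\log j)$, we have $\tilde\rho_{k(j)}(s_j)\asymp\chi(w_j)$, whereas $e^{-2s_j}\le w_j^2$. The term of (24) with index $k(j)$ and $c=2$ is therefore at least $\chi(w_j)/C$.

Among the $j$ with a given value of $k(j)$, let $j_0$ be the least. Then $w_j\le w_{j_0}^{2^{j-j_0}/C}$, so the sum of $\chi(w_j)$ over these $j$ is at most a constant times its largest term. Hence (24) implies (26).

The last assertion follows from $\sum_jw_j\le CE|\varepsilon|U(|\varepsilon|)$. □

## 5. Strong Consistency in Nonparametric Regression Models

Consider the fixed design model and the weighted estimator

$$Y_{ni}=f(x_{ni})+\varepsilon_i,\qquad f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\qquad x\in A\subset\mathbb R^d.\tag{27}$$

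This is the model of [2] in the case where one identically distributed sequence supplies the errors for all $n$. Let $\mu$ be a probability measure on $A$. We assume that the weights are measurable and satisfy:

- $(A_1)$ $\int|\sum_iW_{ni}f(x_{ni})-f|\,d\mu\to0$;
- $(A_2)$ $\sup_x\sum_i|W_{ni}(x)|\le C$ and $\omega_n:=\sup_{i,x}|W_{ni}(x)|\to0$;
- $(A_3)$ $\max_i\int|W_{ni}|\,d\mu\le C/n$ and $\sum_i|\int W_{ni}\,d\mu-1/n|=O(\log^{-2}n)$.

No relation between the weights and $g$ is required.

**Theorem 12.** *Let $F$ have mean zero, and assume $(A_1)$–$(A_3)$. Then*

$$\int|f_n-f|\,d\mu\to0\quad\text{a.s. for every error sequence in }\mathcal W(F,g)\tag{28}$$

*if and only if $\mathcal W(F,g)$ obeys the strong law with norming $n$.*

*Proof.* We may assume that $F$ is nondegenerate. By $(A_1)$, only $\sum_iW_{ni}\varepsilon_i$ matters.

Suppose that the class obeys the strong law. Then $\log g(n)=o(n)$ by Theorem 8. A monotone $1$-Lipschitz map preserves (2), sends a median to a median, and does not increase $\Delta_k$. By Theorem 5, the averages of $(\varepsilon_i-M)^+$ and of $(-\varepsilon_i-M)^+$ therefore converge a.s. to their means, for each $M>0$.

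Let $\zeta_i$ be the centered truncation of $\varepsilon_i$ to $[-M,M]$. By $(A_3)$,

$$\limsup_n\int\Big|\sum_iW_{ni}(\varepsilon_i-\zeta_i)\Big|\,d\mu\le CE(|\varepsilon|-M)^+\quad\text{a.s.}\tag{29}$$

For the bounded part, we use Gaussian linearization as in Hsu et al. [14]. Put $\zeta=(\zeta_1,\dots,\zeta_n)$, and split any $a\in\mathbb R^n$ into its positive and negative parts. The Cauchy–Schwarz inequality, (3) and Hoeffding's lemma give

$$Ee^{\langle a,\zeta\rangle}\le g(n)e^{M^2\|a\|^2}.$$

The matrix $H=(\int W_{ni}W_{nj}\,d\mu)_{i,j\le n}$ is positive semidefinite. Its absolute row sums, and hence its norm, are at most $C/n$, and $\operatorname{tr}H\le C\omega_n$. Let $G$ be an independent standard Gaussian vector. If $s=cn$, with $c>0$ small enough that $8sM^2\|H\|\le1$, then

$$Ee^{s\zeta^TH\zeta}=Ee^{\sqrt{2s}\langle H^{1/2}G,\zeta\rangle}\le g(n)Ee^{2sM^2G^THG}\le g(n)e^{4sM^2\operatorname{tr}H}=e^{o(n)}.$$

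By Markov's inequality and the Borel–Cantelli lemma, $\int(\sum_iW_{ni}\zeta_i)^2d\mu=\zeta^TH\zeta\to0$ a.s. Letting $M\to\infty$ in (29) proves (28).

Conversely, suppose that the class does not obey the strong law. Theorem 5 gives a sequence for which, almost surely, $S_n/n$ does not tend to zero along $n=2^k-1$. Along this subsequence, $(A_3)$ gives

$$E\Big|\int\sum_iW_{ni}\varepsilon_i\,d\mu-\frac{S_n}n\Big|=O(k^{-2}).$$

The difference thus tends to zero a.s., and (28) fails. □

We apply this to the nearest neighbor estimator studied in [2].

**Corollary 13.** *Let $F$ have mean zero, let $f$ be continuous on $[0,1]$, and let $x_{ni}=i/n$. Let $f_n(x)$ average the responses at the $k_n$ design points nearest to $x$, where $k_n\to\infty$ and $k_n=O(n/\log^2n)$. Then (28), with Lebesgue measure, holds if and only if $\mathcal W(F,g)$ obeys the strong law with norming $n$. For the coefficients of Corollary 10, the moment conditions given there are thus necessary and sufficient.*

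*Proof.* The nonzero weights equal $1/k_n$ and vanish unless $|x-i/n|\le k_n/n$. This gives $(A_1)$, $(A_2)$ and $\int W_{ni}\,dx\le2/n$. For $k_n<i\le n-k_n$, the integral is exactly $1/n$. The sum in $(A_3)$ is therefore $O(k_n/n)$. □

For a design that grows one point at a time, we also obtain an exact pointwise result.

**Corollary 14.** *Let $Y_i=f(x_i)+\varepsilon_i$, where the $x_i$ are fixed, $F$ has mean zero, and $f$ is continuous at $x$. Let $h_i\to0$, and suppose that the indices $i_1<i_2<\cdots$ with $\|x_i-x\|\le h_i$ satisfy $i_j=O(j^C)$. Let $\hat f_n(x)$ be the average of the $Y_{i_j}$ with $i_j\le n$. If $\log g(n)\asymp(\log n)^\beta$ with $\beta>0$, then $\hat f_n(x)\to f(x)$ a.s. for every error sequence in $\mathcal W(F,g)$ if and only if $E|\varepsilon|\operatorname{Log}\operatorname{Log}|\varepsilon|<\infty$.*

*Proof.* The bias tends to zero by continuity. The subsequence $\{\varepsilon_{i_j}\}$ belongs to $\mathcal W(F,\tilde g)$, where $\tilde g(j)=g(i_j)$. Every member of that class arises in this way, by filling the other indices with independent variables. Since $\log\tilde g(j)\asymp(\log j)^\beta$, Corollary 10(i) applies. □

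## References

[1] K. Wang, Y. Wang, and Q. Gao, "Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate," *Methodology and Computing in Applied Probability*, vol. 15, pp. 109–124, 2013.

[2] A. Shen, "Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models," *Abstract and Applied Analysis*, vol. 2013, Article ID 862602, 2013.

[3] Y. Chen, A. Chen, and K. W. Ng, "The strong law of large numbers for extended negatively dependent random variables," *Journal of Applied Probability*, vol. 47, pp. 908–922, 2010.

[4] Y. Wang and D. Cheng, "Basic renewal theorems for random walks with widely dependent increments," *Journal of Mathematical Analysis and Applications*, vol. 384, pp. 597–606, 2011.

[5] X. Wang, C. Xu, T.-C. Hu, A. Volodin, and S. Hu, "On complete convergence for widely orthant-dependent random variables and its applications in nonparametric regression models," *TEST*, vol. 23, pp. 607–629, 2014.

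[6] W. Chen, Y. Wang, and D. Cheng, "An inequality of widely dependent random variables and its applications," *Lithuanian Mathematical Journal*, vol. 56, pp. 16–31, 2016.

[7] P. Chen and S. H. Sung, "A Spitzer-type law of large numbers for widely orthant dependent random variables," *Statistics & Probability Letters*, vol. 154, article 108544, 2019.

[8] P. Chen and S. H. Sung, "Complete convergence for weighted sums of widely orthant-dependent random variables," *Journal of Inequalities and Applications*, 2021, doi:10.1186/s13660-021-02574-2.

[9] Y. Yi, P. Chen, and S. H. Sung, "Strong laws for weighted sums of random variables satisfying generalized Rosenthal type inequalities," *Journal of Inequalities and Applications*, vol. 2020, article 43, 2020.

[10] Y. Zhu, W. Wang, and K. Chen, "Strong laws for weighted sums of widely orthant dependent random variables and applications," *Open Mathematics*, 2024, doi:10.1515/math-2024-0027.

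[11] S. V. Nagaev, "On necessary and sufficient conditions for the strong law of large numbers," *Theory of Probability and Its Applications*, vol. 17, pp. 573–581, 1972.

[12] M. Ossiander, "A central limit theorem under metric entropy with $L_2$ bracketing," *The Annals of Probability*, vol. 15, pp. 897–919, 1987.

[13] J. Hájek and A. Rényi, "Generalization of an inequality of Kolmogorov," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 6, pp. 281–283, 1955.

[14] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, no. 52, 2012.
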